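# Mangasarian C-functions without Monotonicity and the Rank of the Symmetric Cone

Claude

*Autonomous unpublished manuscript*

The Mangasarian function generated by a locally Lipschitz, strictly increasing function $\theta$ with $\theta(0)=0$ is known to be a C-function on every symmetric cone. We ask whether it is enough that $\theta$ generates an NCP-function. We prove that, for arbitrary $\theta$, the C-function property depends on the Euclidean Jordan algebra only through the largest rank of a simple ideal, and that every rank imposes a new condition. In fact, there is a continuous family of polynomials $\theta_\gamma$ of bounded degree, $1/6\le\gamma\le1/2$, such that $\theta_\gamma$ generates a C-function on a simple algebra of rank $r$ if and only if $\gamma$ is not a fraction with denominator at most $r$. Thus $\theta_\gamma$ works on all symmetric cones exactly when $\gamma$ is irrational. In contrast, every differentiable NCP-function of Mangasarian's form extends to all symmetric cones.

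*Key words:* Löwner operator, Euclidean Jordan algebra, Symmetric cone complementarity problem, C-function, Horn inequalities

*MSC subject classification:* Primary: 90C33; secondary: 15A42, 17C20

## 1. Introduction.

Let $\mathcal J$ be a Euclidean Jordan algebra with cone of squares $K$. A function $g:\mathbb R\to\mathbb R$ acts on $\mathcal J$ through spectral decompositions:

$$G(x):=\sum_{i=1}^r g(\lambda_i)c_i\qquad\text{for}\qquad x=\sum_{i=1}^r\lambda_ic_i .$$

The map $G$ is the *Löwner operator* of $g$.

Löwner [13] determined in 1934 when $G$ preserves the order of symmetric matrices of a given size. Korányi [10] showed in 1984 that the same condition applies to every simple Euclidean Jordan algebra of the same rank. The condition becomes strictly stronger with each rank; see Hansen, Ji and Tomiyama [5]. Monotonicity with respect to the inner product behaves differently. For locally Lipschitz $g$, Kong, Tunçel and Xiu [9] proved that it is decided in rank one.

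Their motivation was the symmetric cone complementarity problem (SCCP), which asks, for a given $F:\mathcal J\to\mathcal J$, for a solution of

$$x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0. \tag{1}$$

Call a pair $(x,y)$ *complementary* if $x,y\in K$ and $\langle x,y\rangle=0$. A *C-function* is a map $\Phi:\mathcal J\times\mathcal J\to\mathcal J$ whose zeros are exactly the complementary pairs, so that (1) becomes the equation $\Phi(x,F(x))=0$. For $\mathcal J=\mathbb R$ it is called an *NCP-function*. In 1976, Mangasarian [14] showed that

$$\phi_\theta(a,b):=\theta(|a-b|)-\theta(a)-\theta(b)$$

is an NCP-function whenever $\theta$ is strictly increasing and $\theta(0)=0$. Answering a question of Tseng [15], the authors of [9] proved that if such a $\theta$ is locally Lipschitz, then

$$\Phi_\theta(x,y):=\Theta(|x-y|)-\Theta(x)-\Theta(y) \tag{2}$$

is a C-function on every $\mathcal J$.

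That proof uses the monotonicity of $\theta$, which the NCP property does not require. This leads to our question: *if $\phi_\theta$ is an NCP-function, on which symmetric cones is $\Phi_\theta$ a C-function?* In particular, is the property decided in rank one, like monotonicity, or does it change with the rank, like operator-monotonicity? We know of no earlier treatment of this question.

We obtain three results. The first is an analogue of Korányi's theorem: for every $\theta$, only the largest rank of a simple ideal of $\mathcal J$ matters (Theorem 8). The same holds for any finite sum of Löwner operators of linear combinations of $x$ and $y$. Second, rank one decides the question when $\theta$ is continuous and $\theta(0)=\theta'(0)=0$, and we give the exact condition on $\theta$ (Theorem 12). This covers all differentiable NCP-functions $\phi_\theta$. Third, no finite rank decides the question in general, even among polynomials of one bounded degree. There is a curve $\gamma\mapsto\theta_\gamma$ of such polynomials on which the first rank of failure is the denominator of $\gamma$, and no failure occurs for irrational $\gamma$ (Theorem 17).

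Section 2 states the known results that we use. Section 3 proves the rank theorem by transferring solutions of equations to real symmetric matrices. Section 4 gives a sufficient condition for all ranks and treats the case $\theta'(0)=0$. Section 5 encodes Horn's eigenvalue problem in the zeros of (2) and constructs the curve $\theta_\gamma$.

We write $\mathbb S^r$ for the algebra of real symmetric $r\times r$ matrices, $I$ for the identity matrix, and $\sigma(x)$ for the set of eigenvalues of $x$. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|$. For matrices this is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The Löwner operators of $g,h,\theta$ are $G,H,\Theta$, and $x_+$ is obtained from $t_+=\max\{t,0\}$.

## 2. Preliminaries.

Our reference for Euclidean Jordan algebras is [1]. Let $e$ be the identity of $\mathcal J$ and let $L(x)y:=x\circ y$. Each $L(x)$ is self-adjoint. The elements $x,y$ *operator commute* if $L(x)$ and $L(y)$ commute. The product of the eigenvalues of $x$ is a polynomial in $x$, denoted $\det x$.

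**Lemma 1** *([1, Lemma X.2.2 and Chapters III, V], [3, Proposition 6])*

*(a) Two elements operator commute if and only if they have a common Jordan frame.*

*(b) A pair $(x,y)$ is complementary if and only if $x=(x-y)_+$. In that case $x\circ y=0$, and $x,y$ operator commute.*

*(c) $\mathcal J$ is a direct sum of simple ideals. A simple algebra of rank $r$ contains a copy of $\mathbb S^r$ with the same identity.*

The last assertion is read off from the classification of simple algebras. We also need three theorems.

**Theorem 2** *([9, Theorem 9(b)]) If $g$ is locally Lipschitz and strictly increasing, then $\langle x-y,G(x)-G(y)\rangle>0$ whenever $x\ne y$.*

**Theorem 3** *(Hanselka [4, Remark 0.1 and Section 5]) Let $\chi\in\mathbb R[t,\zeta]$ be irreducible and monic in $\zeta$, and suppose that $\chi(t,\cdot)$ has only real roots for each real $t$. Then the field $E=\mathbb R(t)[\zeta]/(\chi)$ has a basis over $\mathbb R(t)$ with the following property: multiplication by any element of $E$ that is integral over $\mathbb R[t]$ is represented by a symmetric matrix with entries in $\mathbb R[t]$.*

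The basis constructed in [4] is an $\mathbb R[t]$-basis of a fractional ideal of the integral closure, orthonormal for a scaled trace form. This is why one basis serves all integral elements.

**Theorem 4** *(Klyachko [7], Knutson and Tao [8]; for real matrices see [2, Theorems 1 and 3]) Let $\alpha,\beta,\nu\in\mathbb R^m$ be nonincreasing, with $\sum\nu_i=\sum\alpha_i+\sum\beta_i$. Suppose that*

$$\sum_{i\in S_1}\alpha_i+\sum_{i\in S_2}\beta_i-\sum_{i\in S_3}\nu_i\ge0 \tag{3}$$

*for all $S_1,S_2,S_3\subseteq\{1,\dots,m\}$ of a common cardinality $k<m$ such that*

$$\sum_{i\in S_1}i+\sum_{i\in S_2}i-\sum_{i\in S_3}i=\frac{k(k+1)}2. \tag{4}$$

*Then there are $U,V\in\mathbb S^m$ such that $U,V,U+V$ have eigenvalues $\alpha,\beta,\nu$, respectively.*

This form follows from the usual one because all of Horn's triples satisfy (4).

**Definition 5** *$\mathcal M_r$ is the set of functions $\theta:\mathbb R\to\mathbb R$ for which $\Phi_\theta$ is a C-function on $\mathbb S^r$, and $\mathcal M_\infty:=\bigcap_r\mathcal M_r$. A zero of $\Phi_\theta$ is* spurious *if it is not complementary.*

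Every $\theta\in\mathcal M_r$ satisfies $\theta(0)=0$. Conversely, if $\theta(0)=0$, then Lemma 1 shows that $\Phi_\theta$ vanishes at all complementary pairs. Bordering matrices with zeros gives $\mathcal M_1\supseteq\mathcal M_2\supseteq\cdots$.

## 3. Dependence on the Rank.

In this section we consider all maps

$$\Phi(x,y)=\sum_{k=1}^m G_k(\alpha_kx+\beta_ky), \tag{5}$$

where $\alpha_k,\beta_k\in\mathbb R$ and the functions $g_k:\mathbb R\to\mathbb R$ are arbitrary. They include (2).

If $a=\sum\lambda_ic_i$ and $b=\sum\mu_ic_i$ in a common Jordan frame, their *joint spectrum* is the multiset of pairs $(\lambda_i,\mu_i)$. It determines, and is determined by, the polynomial

$$\det(\zeta e-a-sb)=\prod_i(\zeta-\lambda_i-s\mu_i)$$

in $\zeta$ and $s$.

**Lemma 6** *Let $\mathcal J$ have rank $r$. Let $a(t),b(t)$ be polynomials with coefficients in $\mathcal J$ that operator commute for every real $t$. Then there are polynomials $A(t),B(t)$ with coefficients in $\mathbb S^r$ that, for every real $t$, commute and have the same joint spectrum as $a(t),b(t)$. Moreover, $\deg A\le\deg a$ and $\deg B\le\deg b$.*

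**Proof.** Let $\mathcal A$ be the $\mathbb R(t)$-subalgebra of $\mathcal J\otimes\mathbb R(t)$ generated by $e,a,b$. Any finite set of its elements can be evaluated at all but finitely many real $t$. The values lie in the span of a common Jordan frame of $a(t)$ and $b(t)$, which is an algebra isomorphic to $\mathbb R^r$. Hence $\mathcal A$ is commutative and associative, and has no nonzero nilpotent element.

So $\mathcal A$ is a finite product of finite field extensions of $\mathbb R(t)$. In characteristic zero, such an algebra is generated by one element $c$. After clearing denominators, $c$ is a polynomial in $t$. Write

$$a=f_1(t,c),\qquad b=f_2(t,c),\qquad f_1,f_2\in\mathbb R(t)[\zeta].$$

Factor $\det(\zeta e-c(t))=\chi_1\cdots\chi_q$ into irreducible polynomials monic in $\zeta$, with repetitions allowed. Theorem 3 applies to each field $E_j=\mathbb R(t)[\zeta]/(\chi_j)$. Let $C(t)$ be the block diagonal matrix whose $j$th block represents multiplication by $\zeta$ in the resulting basis of $E_j$. Then $C(t)\in\mathbb S^r$ has the same eigenvalues as $c(t)$.

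Put $A=f_1(t,C)$ and $B=f_2(t,C)$. These are commuting symmetric matrices over $\mathbb R(t)$. For all but finitely many real $t$ they have the same joint spectrum as $a(t),b(t)$. Therefore

$$\det(\zeta I-A-sB)=\det(\zeta e-a-sb) \tag{6}$$

identically, and the characteristic polynomials of $A$ and $B$ have coefficients in $\mathbb R[t]$.

The $j$th blocks of $A$ and $B$ represent multiplication by $f_1(t,\zeta)$ and $f_2(t,\zeta)$ in $E_j$. By the Cayley–Hamilton theorem these elements are integral over $\mathbb R[t]$. Theorem 3 now shows that $A$ and $B$ have polynomial entries, so (6) holds at every real $t$. Finally, $\|A(t)\|=\|a(t)\|$ and $\|B(t)\|=\|b(t)\|$ for all real $t$, which gives the degree bounds. □

The next proof turns a solution of $\Phi(x,y)=0$ into such a commuting pair.

**Theorem 7** *Let $\Phi$ be given by (5), and let $\Phi(x,y)=0$ in an algebra $\mathcal J$ of rank $r$. Then there are $X,Y\in\mathbb S^r$ such that $\Phi(X,Y)=0$ and, for all real $\alpha,\beta$, the matrix $\alpha X+\beta Y$ has the same eigenvalues as $\alpha x+\beta y$.*

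**Proof.** A term with $\alpha_k=\beta_k=0$ is constant and can be regarded as a Löwner operator of $x$. After an invertible linear change of the pair $(x,y)$, we may thus assume that every $\alpha_k$ is nonzero. Absorb $\alpha_k$ into $g_k$, combine terms with equal arguments, and add a zero term if necessary. We obtain

$$\Phi(x,y)=\sum_{k=1}^mG_k(a(t_k)),\qquad a(t):=x+ty,$$

with $m\ge2$ and distinct $t_1,\dots,t_m$. Define

$$\pi_k(t):=\prod_{j\ne k}(t-t_j),\qquad b(t):=\sum_{k=1}^m\pi_k(t)\,G_k(a(t_k)).$$

The coefficient of $t^{m-1}$ in $b$ is $\Phi(x,y)=0$, so $\deg b\le m-2$. Thus the commutator of $L(a(t))$ and $L(b(t))$ has degree at most $m-1$. It vanishes at the $m$ points $t_k$, because $b(t_k)=\pi_k(t_k)G_k(a(t_k))$. Hence it vanishes identically.

Take $A(t)=X+tY$ and $B(t)$ from Lemma 6. Their joint spectrum at $t_k$ lies on the graph of $\pi_k(t_k)g_k$, so $B(t_k)=\pi_k(t_k)G_k(A(t_k))$. Since $\deg B\le m-2$, Lagrange interpolation gives

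$$B(t)=\sum_{k=1}^m\pi_k(t)\,G_k(A(t_k)),$$

and comparing coefficients of $t^{m-1}$ gives $\Phi(X,Y)=0$. The eigenvalues of $X+tY$ and $x+ty$ agree for all real $t$. The remaining assertion follows by homogeneity and continuity. □

We can now prove the analogue of Korányi's theorem.

**Theorem 8** *Let $\Phi$ be given by (5), and let $r$ be the largest rank of a simple ideal of $\mathcal J$. Then $\Phi$ is a C-function on $\mathcal J$ if and only if it is a C-function on $\mathbb S^r$. In particular, $\Phi_\theta$ is a C-function on $\mathcal J$ if and only if $\theta\in\mathcal M_r$.*

**Proof.** Either property implies $\sum g_k(0)=0$, so we assume this. Then $\Phi$ is a C-function on a direct sum if and only if it is one on each summand. The property also passes from $\mathbb S^r$ to $\mathbb S^m$ for $m\le r$, by bordering with zeros. We may therefore suppose that $\mathcal J$ is simple.

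"$\Rightarrow$" Restrict $\Phi$ to the subalgebra in Lemma 1(c).

"$\Leftarrow$" Since $\Phi$ vanishes at complementary pairs of scalars, Lemma 1 shows that it vanishes at complementary pairs in $\mathcal J$. Conversely, let $\Phi(x,y)=0$. The pair $(X,Y)$ in Theorem 7 is complementary. Whether a pair is complementary is determined by the eigenvalues of its two members and of their sum. Hence $(x,y)$ is complementary. □

The eigenvalue assertion in Theorem 7, taken alone, is a consequence of the Helton–Vinnikov theorem [6, 12]. The additional point is that the equation $\Phi=0$ can be preserved, and for this we needed Hanselka's treatment of the whole integral closure. For related determinantal representations of hyperbolic varieties of higher codimension, see [11].

## 4. Generators for All Ranks.

As in the proof of [9, Theorem 18], we work in a Jordan frame of $x-y$. We test the equation at one idempotent at a time, so that a condition on $\theta$ is needed only relative to one eigenvalue.

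**Lemma 9** *Let $\kappa\ge0$, and suppose that*

$$\theta(0)=0,\qquad t\theta(t)>\kappa t^2\quad\text{for all }t\ne0. \tag{7}$$

*Let $\Phi_\theta(x,y)=0$. Let $c$ belong to a Jordan frame of $z:=x-y$, with eigenvalue $\zeta$. If $a:=|\zeta|$ satisfies*

$$(s-a)(\theta(s)-\theta(a))\ge-\kappa(s-a)^2\quad\text{for all }s\in\mathbb R, \tag{8}$$

*then $x\circ c=\zeta_+c$ and $y\circ c=(-\zeta)_+c$.*

**Proof.** Since $\Phi_\theta$ is symmetric, we may assume that $\zeta=a\ge0$. Put

$$q:=y\circ c=(x-ae)\circ c .$$

We must show that $q=0$. Both $z-ae$ and $\Theta(|z|)-\theta(a)e$ lie in the kernel of $L(c)$, so both are orthogonal to $q$. Using $\Theta(|z|)=\Theta(x)+\Theta(y)$, we get

$$\langle q,x-ae\rangle=\langle q,y\rangle,\qquad \langle q,\Theta(x)-\theta(a)e\rangle+\langle q,\Theta(y)\rangle=0 .$$

Take spectral decompositions $x=\sum x_iu_i$ and $y=\sum y_jv_j$. With the nonnegative weights $p_i=\langle c,u_i\rangle$ and $p'_j=\langle c,v_j\rangle$, these identities read

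$$\sum_ip_i(x_i-a)^2=\sum_jp'_jy_j^2,$$

$$\sum_ip_i(x_i-a)(\theta(x_i)-\theta(a))+\sum_jp'_jy_j\theta(y_j)=0 .$$

By (8), they imply $\sum_jp'_j\,(y_j\theta(y_j)-\kappa y_j^2)\le0$. By (7), $p'_j=0$ whenever $y_j\ne0$. For these $j$, Lemma 1(b) gives $c\circ v_j=0$. Hence $q=0$. □

**Theorem 10** *Suppose that (7) holds for some $\kappa\ge0$, and that $\theta(t)+\kappa t$ is nondecreasing on $[0,\infty)$. Then $\Phi_\theta$ is a C-function on every Euclidean Jordan algebra.*

**Proof.** Let $a\ge0$. Inequality (8) holds for $s\ge0$ by assumption, and for $s<0$ because $\theta(s)<0\le\theta(a)$. If $\Phi_\theta(x,y)=0$, we may therefore sum the conclusion of Lemma 9 over a Jordan frame of $x-y$. This gives $x=(x-y)_+$. □

The case $\kappa=0$ contains Theorems 18 and 19 of [9], and it requires no monotonicity on the negative axis. A positive $\kappa$ allows $\theta$ to decrease on the positive axis as well.

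**Example 11** *The polynomial $\theta(t)=5t^3-9t^2+5t$ decreases near $t=3/5$. It satisfies $\theta(t)/t\ge19/20$ and $\theta'(t)\ge-2/5$. Theorem 10 with $\kappa=1/2$ gives $\theta\in\mathcal M_\infty$.*

For generators with zero derivative at the origin, Theorem 10 has a converse.

**Theorem 12** *Let $\theta$ be continuous on $\mathbb R$ and differentiable at $0$, with $\theta(0)=\theta'(0)=0$. The following are equivalent:*

*(a) $\phi_\theta$ is an NCP-function.*

*(b) $\Phi_\theta$ is a C-function on every Euclidean Jordan algebra.*

*(c) After replacing $\theta$ by $-\theta$ if necessary, $t\theta(t)>0$ for all $t\ne0$ and $\theta$ is nondecreasing on $[0,\infty)$.*

**Proof.** Theorem 10 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate.

"(a)$\Rightarrow$(c)" The continuous function

$$\psi(a,w):=-\phi_\theta(a+w,w)=\theta(a+w)-\theta(a)+\theta(w)$$

does not vanish when $a\ge0$ and $w\ne0$. So it has constant sign on each of the sets $\{a\ge0,\ w>0\}$ and $\{a\ge0,\ w<0\}$. We may assume that it is positive on the first. Since $\psi(0,w)=2\theta(w)$, we have $\theta>0$ on $(0,\infty)$.

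Let $0\le a<b$ and $w=(b-a)/N$. Summing $\psi(a+jw,w)>0$ over $0\le j<N$ gives

$$\theta(b)-\theta(a)>-N\theta\big((b-a)/N\big).$$

The right side tends to zero as $N\to\infty$, so $\theta(b)\ge\theta(a)$.

If $\psi$ were also positive on the second set, the same argument with steps from $b$ down to $0$ would give $\theta(0)\ge\theta(b)$, which is false. Hence $\psi$ is negative there, and $\theta<0$ on $(-\infty,0)$. □

The hypotheses of Theorem 12 hold whenever $\phi_\theta$ is a differentiable NCP-function. Indeed, $\phi_\theta$ then vanishes on both nonnegative half-axes, so its gradient at the origin is zero, and $\theta(t)=-\phi_\theta(t,t)/2$.

## 5. Gaps between All Ranks.

We now construct generators whose spurious zeros are governed by three prescribed finite sets. Let $\ell\ge2$, and put

$$R:=10\ell,\qquad \Omega:=[R,R+\ell],\qquad \kappa:=\frac1{2R}.$$

A *configuration* is a triple of finite sets

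$$\Lambda_x,\Lambda_z\subset(R,R+\ell),\qquad 1\in\Lambda_y\subset[1,\ell],$$

such that every point of $\Lambda_x$ is at distance at least $2$ from every point of $\Lambda_z$. Write $\Lambda'_y:=\Lambda_y\setminus\{1\}$.

**Definition 13** *A $C^2$ function $\theta$ is* admissible *for a configuration if the following hold.*

*(A1) $\theta(0)=0$. Also $\theta=1$ on $\Lambda_y$, $\theta=R$ on $\Lambda_x\cup\{R\}$, $\theta=R+1$ on $\Lambda_z\cup\{R+\ell\}$, and $\theta'=0$ on $\Lambda'_y\cup\Lambda_x\cup\Lambda_z$.*

*(A2) $1<\theta<R$ on $(1,R)\setminus\Lambda_y$, and $R<\theta<R+1$ on $(R,R+\ell)\setminus(\Lambda_x\cup\Lambda_z)$. Also $\theta''>0$ on $\Lambda'_y\cup\Lambda_x$, $\theta''<0$ on $\Lambda_z$, and $\theta'(R)>0$.*

*(A3) $\theta'>3/4$ on $(-\infty,1]\cup[R+\ell,\infty)$, $\theta'>-\kappa$ on $[1,R]$, and $\theta'>-3/4$ on $\Omega$.*

*(A4) $|\theta(t)-t|<\ell$ for $|t|\le R+\ell$.*

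The point of these conditions is that the oscillation of $\theta$ on $\Omega$ equals its minimum on $[1,\infty)$. This will confine spurious zeros to the points where the extreme values are attained.

**Proposition 14** *Let $\theta$ be admissible. Then $\theta\notin\mathcal M_r$ if and only if, for some $1\le m\le r$, there are $x,y\in\mathbb S^m$ with*

$$\sigma(x)\subseteq\Lambda_x,\qquad\sigma(y)\subseteq\Lambda_y,\qquad\sigma(x-y)\subseteq\Lambda_z. \tag{9}$$

**Proof.** "$\Leftarrow$" Under (9), $\Phi_\theta(x,y)=(R+1)I-RI-I=0$. Both $x$ and $y$ are positive definite, so this zero is spurious. Thus $\theta\notin\mathcal M_m$, and hence $\theta\notin\mathcal M_r$.

"$\Rightarrow$" Choose a spurious zero $(x,y)$ of the smallest order $m\le r$, and put $z=x-y$. Then $x$ and $y$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^m$. Otherwise one of the two diagonal blocks would be a smaller spurious zero.

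By (A1)–(A3),

$$\theta<R\ \text{ on }(-\infty,R),\qquad R\le\theta\le R+1\ \text{ on }\Omega,\qquad \theta>R+1\ \text{ on }(R+\ell,\infty). \tag{10}$$

Condition (7) also holds. Indeed, $\theta(t)/t>3/4$ for nonzero $t\le1$, while $\theta(t)\ge1>\kappa t$ on $[1,R+\ell]$, and $\theta'>\kappa$ beyond that interval.

*Step 1: $\sigma(|z|)\subseteq\Omega$.* Every $a\ge0$ outside $\Omega$ satisfies (8). If $a$ and $s$ both lie in $(-\infty,R]$, or both lie in $[R+\ell,\infty)$, this follows from (A3). In the other cases the left side of (8) is positive by (10).

Suppose that $zv=\zeta v$ for a unit vector $v$, with $|\zeta|\notin\Omega$. Lemma 9 with $c=vv^T$ gives $xv=\zeta_+v$ and $yv=(-\zeta)_+v$. Then $m=1$ and $(x,y)$ is complementary, a contradiction.

*Step 2: the spectra of $x$ and $y$.* Let $xu=su$ with $u\ne0$. Then

$$yu=(sI-z)u,\qquad\Theta(y)u=(\Theta(|z|)-\theta(s)I)u .$$

The inner product of these two vectors is nonnegative, since $y\Theta(y)\succeq0$. Expanding $u$ in eigenvectors of $z$, we find $\zeta\in\sigma(z)$ such that

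$$(s-\zeta)(\theta(|\zeta|)-\theta(s))\ge0. \tag{11}$$

By Step 1 and (10), this is impossible for $|s|>R+\ell$. Thus $\|x\|_{\rm op}\le R+\ell$, and by symmetry the same holds for $y$. If $z\succ0$, then (11) is also impossible for $s<R$, so in that case $\sigma(x)\subseteq\Omega$.

*Step 3: $z$ is definite.* Put $h(t)=t-\theta(t)$ and $w=x-z_+=y-(-z)_+$. The equation $\Phi_\theta(x,y)=0$ gives

$$2w=x+y-|z|=H(x)+H(y)-H(|z|). \tag{12}$$

By (A4) and Steps 1 and 2, each of the three terms on the right has spectral norm at most $\ell$. So $\|w\|_{\rm op}\le3\ell/2$.

Suppose that $z$ is indefinite. Write all matrices in blocks, with index $1$ for the positive and index $2$ for the negative spectral subspace of $z$. Then

$$x_{11}\succeq(R-\tfrac32\ell)I,\qquad x_{22}\preceq\tfrac32\ell I,\qquad x_{12}=y_{12}=w_{12}.$$

The matrix $N=H(x)$ commutes with $x$, so

$$x_{11}N_{12}-N_{12}x_{22}=N_{11}w_{12}-w_{12}N_{22}.$$

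Taking the Frobenius inner product with $N_{12}$ gives

$$(R-3\ell)\|N_{12}\|^2\le2\ell\,\|w_{12}\|\,\|N_{12}\| .$$

Thus $\|H(x)_{12}\|\le\frac27\|w_{12}\|$. Exchanging the two blocks gives the same bound for $H(y)_{12}$. Since $H(|z|)_{12}=0$, equation (12) yields $2\|w_{12}\|\le\frac47\|w_{12}\|$. So $w_{12}=0$, and $x,y$ have a nontrivial common invariant subspace, a contradiction.

Interchanging $x$ and $y$ if necessary, we may now assume that $z\succ0$. Then $\sigma(x)$ and $\sigma(z)$ lie in $\Omega$.

*Step 4: the extreme values.* By (10), the matrices

$$P:=\Theta(x)-RI,\qquad Q:=(R+1)I-\Theta(z)$$

are positive semidefinite. Their sum is $I-\Theta(y)$. Hence

$$W:=\ker P\cap\ker Q=\ker(I-\Theta(y)),$$

and $W$ is invariant under $y$. For $v\in W$ we have

$$Qzv=zQv=0,\qquad Pzv=xPv-Pyv=0.$$

So $W$ is also invariant under $z$ and $x$. It follows that $W=\{0\}$ or $W=\mathbb R^m$.

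Suppose that $W=\{0\}$. Then $\Theta(y)\prec I$, so $\sigma(y)\subset(-\infty,1)$ and $\langle y,\Theta(y)\rangle\ge\frac34\|y\|^2$. The function $g(t)=\theta(t)+\frac34t$ is strictly increasing by (A3), while

$$\langle x-z,G(x)-G(z)\rangle=\tfrac34\|y\|^2-\langle y,\Theta(y)\rangle\le0 .$$

Theorem 2 gives $x=z\succ0$ and $y=0$. This pair is complementary, a contradiction.

Therefore $W=\mathbb R^m$, that is, $\Theta(y)=I$, $\Theta(x)=RI$ and $\Theta(z)=(R+1)I$. Consequently,

$$\sigma(y)\subseteq\Lambda_y,\qquad\sigma(x)\subseteq\Lambda_x\cup\{R\},\qquad\sigma(z)\subseteq\Lambda_z\cup\{R+\ell\}.$$

Since $RI\preceq z\prec x\preceq(R+\ell)I$, the two extra points do not occur. This proves (9). □

We next show that admissible functions can be chosen to be polynomials.

**Lemma 15** *Consider configurations in which $\ell,\Lambda_y,\Lambda_z$ are fixed and $\Lambda_x$ is translated continuously with a parameter $\gamma$ in a compact interval. Then there are admissible polynomials $\theta_\gamma$ of bounded degree whose coefficients are continuous in $\gamma$.*

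**Proof.** First fix $\gamma$. We construct an admissible $C^2$ function piece by piece.

- On $(-\infty,1]$ take $\theta(t)=t$.
- On $[1,\ell]$ take bumps above the level $1$ that return to it, with positive second derivative, exactly at the points of $\Lambda'_y$. Make them low enough that $\theta'>-\kappa$ and $\theta<2$.
- On $[\ell,\ell+1]$ rise to the diagonal, and follow it up to $R$.
- On $\Omega$ pass through the prescribed nondegenerate minima and maxima, otherwise staying strictly between $R$ and $R+1$ in the interior. A descent from $R+1$ to $R$ has an interval of length at least $2$ available, so $\theta'>-3/4$ can be kept.
- From $R+\ell$ return to the diagonal with slope at least $1$.

We use the following stability property. Among functions satisfying (A1), conditions (A2)–(A4) on $[-3R,3R]$ persist under small $C^2$ perturbations, even if $\Lambda_x$ is moved slightly. To see this for the bounds in (A2), use the sign of $\theta''$ near $\Lambda'_y\cup\Lambda_x\cup\Lambda_z$ and the sign of $\theta'$ near $1,R,R+\ell$. All remaining requirements are strict inequalities on compact sets.

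Approximate the function above by a polynomial in $C^2[-3R,3R]$, and restore (A1) by a small Hermite interpolation polynomial. This gives a polynomial $p$ that satisfies all the conditions on $[-3R,3R]$. Let $\omega$ be the monic polynomial with a simple root at each point named in (A1), and put

$$q_k(t):=\omega(t)^2\left(\frac{2t}{5R}\right)^{2k+1}.$$

Adding $q_k$ preserves (A1), and $q_k\to0$ in $C^2[-2R,2R]$. For $|t|\ge2R$ the product $\omega(t)\omega'(t)$ has the sign of $t$, so

$$q_k'(t)\ge\frac{2(2k+1)}{5R}\,\omega(t)^2\left(\frac{2t}{5R}\right)^{2k}>0 .$$

For large $k$, this exceeds $|p'(t)|+1$ for all $|t|\ge3R$. Hence $p+q_k$ is admissible for large $k$, and its degree is greater than $2\deg\omega$.

Now let $\gamma$ vary near the fixed value, and restore (A1) by adding a Hermite interpolation polynomial of degree less than $2\deg\omega$. This correction is continuous in $\gamma$ and vanishes at the fixed value. The conditions on $[-3R,3R]$ persist by stability. On $|t|\ge3R$, the polynomial $(p+q_k)'-3/4$ is positive and has larger degree than the derivative of the correction, so (A3) persists there too.

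We thus have a suitable family near every parameter value. For each $\gamma$, the admissible functions form a convex set. A finite partition of unity on the parameter interval therefore joins the local families into one. □

It remains to choose sets for which the solvability of (9) is an arithmetic condition on $m$. Let $D:=\{-8,-7,\dots,8\}$.

**Lemma 16** *Let $0<\gamma<1$. There are $U,V\in\mathbb S^m$ with $\sigma(U),\sigma(V)\subseteq D$ and $\sigma(U+V)\subseteq\gamma+D$ if and only if $m\gamma$ is an integer.*

**Proof.** "$\Rightarrow$" Take traces.

"$\Leftarrow$" Put $\rho_i=8(m+1-2i)/m$ for $1\le i\le m$. Let $\alpha_i=\beta_i$ be $\rho_i$ rounded toward zero, and let

$$\nu_i:=\begin{cases}\alpha_i+\gamma,& i\le m-m\gamma,\\ \alpha_i+\gamma-1,& i>m-m\gamma.\end{cases}$$

Each of the sequences $\rho,\alpha,\beta,\nu$ is nonincreasing and has sum zero. Also $|\alpha_i|\le7$, so $\alpha_i\in D$ and $\nu_i\in\gamma+D$.

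Let $S_1,S_2,S_3$ satisfy (4). If $\alpha,\beta,\nu$ are all replaced by $\rho$, the left side of (3) equals

$$\frac8m\big(k(m+1)-k(k+1)\big)=\frac{8k(m-k)}m\ge4\min\{k,m-k\}.$$

The entries of $\alpha-\rho$, $\beta-\rho$ and $\nu-\rho$ are at most $1$, $1$ and $2$ in absolute value. So the replacement changes the left side of (3) by at most $4k$. Each of these three differences has sum zero, so passing to the complements of the $S_j$ also bounds the change by $4(m-k)$. Hence (3) holds, and Theorem 4 applies. □

Combining these results gives our principal theorem.

**Theorem 17** *There are an integer $d$ and polynomials $\theta_\gamma$ of degree at most $d$, depending continuously on $\gamma\in[1/6,1/2]$, with the following properties.*

*(a) Let $r$ be the largest rank of a simple ideal of $\mathcal J$. Then $\Phi_{\theta_\gamma}$ is a C-function on $\mathcal J$ if and only if none of $\gamma,2\gamma,\dots,r\gamma$ is an integer.*

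*(b) Every $\phi_{\theta_\gamma}$ is an NCP-function. The map $\Phi_{\theta_\gamma}$ is a C-function on all Euclidean Jordan algebras if and only if $\gamma$ is irrational.*

*(c) For every $r\ge1$, the set $\mathcal M_r\setminus\mathcal M_{r+1}$ contains one of the $\theta_\gamma$. In particular,*

$$\mathcal M_1\supsetneq\mathcal M_2\supsetneq\mathcal M_3\supsetneq\cdots .$$

**Proof.** Take $\ell=160$, $R=1600$, and

$$\Lambda_y=49+6D,\qquad\Lambda_z=R+50+6D,\qquad\Lambda_x=R+99+6\gamma+6D .$$

Then $\Lambda_y=\{1,7,\dots,97\}$, and $\Lambda_x,\Lambda_z$ lie in $[R+2,R+150]$. A point of $\Lambda_x$ minus a point of $\Lambda_z$ is congruent modulo $6$ to $1+6\gamma\in[2,4]$, so it has absolute value at least $2$. These sets are thus a configuration for every $\gamma$. Let $\theta_\gamma$ be given by Lemma 15.

Part (a): Substitute $y=49I+6U$ and $x-y=(R+50)I+6V$. Then (9) becomes the condition of Lemma 16, so it is solvable in $\mathbb S^m$ exactly when $m\gamma$ is an integer. Apply Proposition 14 and Theorem 8.

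Part (b): This follows from Part (a), since $\gamma$ is not an integer.

Part (c): By Part (a), it suffices to find a reduced fraction $j/n\in[1/6,1/2]$ for each $n=r+1\ge2$. Take $j=1$ if $n=2$, and $j=(n-1)/2$ if $n$ is odd. Take $j=n/2-1$ if $4$ divides $n$, and $j=n/2-2$ in the remaining case. □

We close with two remarks.

(i) The failure already affects the simplest instance of (1). If $(x_0,y_0)$ is a spurious zero, let $F(x)=x-(x_0-y_0)$. The unique solution of (1) is the projection $(x_0-y_0)_+$, but $x_0$ also solves $\Phi_\theta(x,F(x))=0$. For example, $\theta_{1/2}$ reformulates every complementarity problem on an orthant correctly, and fails for such a problem on the three-dimensional second-order cone. The polynomial $\theta_{1/3}$ is correct on all products of second-order cones, and fails for $3\times3$ semidefinite matrices.

(ii) We have not estimated $d$, and we do not give an explicit description of $\mathcal M_r$ for general generators. Theorem 17 limits the form that a description of $\mathcal M_\infty$ can take. Among polynomials of degree at most $d$, this set is neither open nor closed, and it differs from every $\mathcal M_r$.
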